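# Rates of Convergence in All Dimensions for a Relaxation Method for Nonconvex Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the branch and bound method of Al-Khayyal, Larsen and Van Voorhis for quadratically constrained quadratic programs with bounded variables. We keep its linear programming relaxation and add a rule that cuts the range of an auxiliary variable into three pieces. The error after $K$ linear programs is bounded with an absolute constant, in every dimension and without regularity assumptions. The error measures both the violation of the quadratic constraints and the excess of the objective over a valid lower bound. For $n$ variables in $[-1,1]$, $P$ quadratic constraints and matrix entries in $[-1,1]$, the error $\delta n^2$ is reached within $(3n(P+1)+3)^{\lceil 1/\delta^2\rceil}$ linear programs. Subdividing only the original variables can require exponentially many, even for fixed $\delta$. For this relaxation, fixed $P\ge1$ and $K\ge n$, no rule that cuts one original or auxiliary variable at a time improves our general worst-case bound by more than a constant factor.

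**Key words:** Quadratic constraints, branch and bound, linear programming relaxation, rate of convergence, global optimization.

## 1. Introduction

Nonconvex quadratic constraints describe the mixing of streams in pooling networks, the separation of objects in layout problems and the equilibria of games. Global solutions of such models are usually sought by branch and bound. The cost is governed by the number of relaxations solved, and one would like to know how this number depends on both the accuracy and the size of the model.

Al-Khayyal, Larsen and Van Voorhis [2] write each quadratic form as $x^Ty$ with $y=Qx$, replace the products $x_jy_j$ by their envelopes, and subdivide the range of $x$. Their main theorem concerns the optimality of limit points of the relaxed solutions and gives no rate. Audet *et al.* [5] obtain finite termination at a given tolerance. Stronger relaxations and other branching rules are studied by Linderoth [13], Anstreicher [3] and Dey *et al.* [9], among many others.

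Since the envelopes converge quadratically, a uniform subdivision reaches accuracy $\epsilon$ with $O(\epsilon^{-n/2})$ nodes. For linear constraints, Vavasis [21] replaces $n$ by the number of negative eigenvalues. Wechsung *et al.* [22] and Kannan and Barton [12] obtain better counts near minimizers that satisfy growth conditions. The worst-case bounds known to us for these methods are exponential in $n$, or in the number of nonconvex directions, even at a fixed relative accuracy.

We consider the problem

$$
(GQP)\qquad
\begin{aligned}
\min\ & f_0(x,z)=x^TQ^0x+c^0(x,z)\\
\text{s.t. }& f_p(x,z)=x^TQ^px+c^p(x,z)\le 0,\qquad p=1,\dots,P,\\
&(x,z)\in S,\qquad x\in\Omega=[-1,1]^n .
\end{aligned}
$$

The $Q^p$ are real $n\times n$ matrices with rows $Q^p_j$, the $c^p$ are affine, and $S$ is a polytope. The vector $z$, which may be absent, holds variables that occur only linearly. Any finite bounds on $x$ can be scaled to $\Omega$. We assume that GQP is feasible and denote its optimal value by $v^*$.

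An *$\epsilon$-solution* consists of a point $(x,z)\in S$ with $x\in\Omega$ and a lower bound $\beta\le v^*$ such that

$$f_0(x,z)\le\beta+\epsilon,\qquad f_p(x,z)\le\epsilon\quad(p=1,\dots,P).$$

With $\|\cdot\|$ the Euclidean norm, put

$$N=n(P+1),\qquad \Gamma=\max_p\sum_j\|Q^p_j\|,\qquad \Lambda=\max_p\sum_{i,j}|Q^p_{ij}|,$$

so that $\Gamma\le\Lambda\le\sqrt n\,\Gamma$. Uniform subdivision of $\Omega$ gives an error of order $\Lambda K^{-2/n}$ after $K$ linear programs. We show that a different branching rule, with the same relaxation, gives an error of at most $120\,\Gamma R(K)$ for every $K\ge3$, where

$$R(K)=K^{-2/n}\sqrt{\frac n\kappa\,\ln\Big(1+\frac N\kappa\Big)},\qquad \kappa=\min\{\ln K,\,n\}. \tag{1}$$

The rule requires one projection onto a polytope per branching. Table I compares the two bounds. For fixed $P\ge1$ and $K\ge n$, we also prove that the order $\Gamma R(K)$ is the best possible for this relaxation with rectangular subdivisions.

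TABLE I. Order of the error bounds for $|Q^p_{ij}|\le1$ and fixed $P$

| Linear programs | Branching on $x$ | Rule of Section 3 |
|---|---|---|
| $n\le K\le e^n$ | $n^2$ | $n^2\sqrt{\ln(1+n/\ln K)/\ln K}$ |
| $K\ge e^n$ | $n^2K^{-2/n}$ | $n^{3/2}K^{-2/n}$ |

Outside branch and bound, the closest work is that of Arora *et al.* [4], who estimate $Qx$ by exhaustive sampling and then solve linear programs. Their method, and the matrix approximations of Frieze and Kannan [11], reach an error $\delta n^2$ on dense problems in polynomial time. Sampling also gives quasi-polynomial schemes on the simplex [6, 14]. Thus the existence of such schemes is known. To our knowledge, it is new that a rectangular branch and bound method attains these guarantees, and so are the rate (1) and the matching lower bound. Results in a similar spirit for knapsack and scheduling problems are given by Encz *et al.* [10].

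Several ingredients are borrowed. Al-Khayyal and Falk [1] branch on both factors of a product, and Nagarajan *et al.* [17] use three-piece partitions around a current solution. Our progress argument is a form of the perceptron mistake bound [18]. Zhang [23] used such bounds to estimate covering numbers, and the square root in (1) is familiar from entropy estimates [19].

Section 2 recalls the relaxation. Section 3 states the algorithm and proves its rate of convergence, together with a variant for the simplex. Section 4 gives two examples, and Section 5 contains the lower bounds.

## 2. A Linear Programming Relaxation

Let $y^p=Q^px$ for $p=0,\dots,P$. A *rectangle* $B$ is a system of bounds $\ell\le x\le L$ and $m^p\le y^p\le M^p$, with $[\ell,L]\subseteq\Omega$. It determines the polytope

$$X(B)=\{(x,z)\in S:\ \ell\le x\le L,\ \ m^p\le Q^px\le M^p,\ p=0,\dots,P\}.$$

Summing the convex envelopes of the products $x_jy^p_j$ [1, 16] gives

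$$\varphi^p_B(x)=\sum_{j=1}^n\max\{\ell_jy^p_j+m^p_jx_j-\ell_jm^p_j,\ \ L_jy^p_j+M^p_jx_j-L_jM^p_j\}.$$

The relaxation on $B$ is

$$
(LP_B)\qquad
\begin{aligned}
v(B)=\min\ &\varphi^0_B(x)+c^0(x,z)\\
\text{s.t. }&\varphi^p_B(x)+c^p(x,z)\le0,\qquad p=1,\dots,P,\\
&(x,z)\in X(B).
\end{aligned}
$$

It becomes a linear program after one variable is introduced for each maximum. We call the bounds on $y$ *natural* if each $[m^p_j,M^p_j]$ is the range of $Q^p_jx$ on $[\ell,L]$. With natural bounds, $LP_B$ is equivalent to the relaxation in [2]. Write $E^p_B(x)=x^TQ^px-\varphi^p_B(x)$.

LEMMA 1. *For $(x,z)\in X(B)$,*

$$E^p_B(x)=\sum_j\min\{(x_j-\ell_j)(y^p_j-m^p_j),\ (L_j-x_j)(M^p_j-y^p_j)\}. \tag{2}$$

*Hence $0\le E^p_B(x)\le\frac14\sum_j(L_j-\ell_j)(M^p_j-m^p_j)$, and $E^p_B(x)=0$ if $x$ is a vertex of $[\ell,L]$.*

*Proof.* Expanding the products gives (2). Both products are nonnegative, and one of them vanishes when $x_j$ is at a bound. Their minimum is at most their geometric mean, which is at most $\frac14(L_j-\ell_j)(M^p_j-m^p_j)$. q.e.d.

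This standard estimate shows that it suffices to make the $y$-intervals short. There are $N$ of them, so the difficulty is to do so without creating exponentially many nonempty polytopes.

## 3. A Branch and Bound Algorithm

The algorithm has two positive integer parameters $d$ and $t$. Put

$$\eta=\frac1d\sqrt{\frac nt},\qquad \epsilon=\frac{\Gamma\eta}{d}=\frac{\Gamma}{d^2}\sqrt{\frac nt}. \tag{3}$$

The interval of $y^p_j$ is called *long* if $M^p_j-m^p_j>2\eta\|Q^p_j\|$.

1. Let LIST contain the rectangle with $[\ell,L]=\Omega$ and natural bounds on $y$. Solve its relaxation.
2. Remove from LIST a rectangle $B$ with least $v(B)$. Put $\beta:=v(B)$ and let $(\bar x,\bar z)$ solve $LP_B$.
3. If $E^p_B(\bar x)\le\epsilon$ for $p=0,\dots,P$, STOP and return $(\bar x,\bar z)$ and $\beta$.
4. If $L_j-\ell_j>2/d$ for some $j$, cut this interval in two at an interior point of the form $-1+2i/d$ with $i$ an integer. Give both children natural bounds on $y$ and go to Step 6.
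5. Otherwise $[\ell,L]$ is a cube of side $2/d$. Let $a$ be its center and let $(\hat x,\hat z)$ minimize $\|x-a\|^2$ on $X(B)$. Choose any long interval $[m^p_j,M^p_j]$ and cut it at those of the two points
$$Q^p_j\hat x-\eta\|Q^p_j\|,\qquad Q^p_j\hat x+\eta\|Q^p_j\|$$
that lie in its interior. Leave all other bounds unchanged. The child whose interval contains $Q^p_j\hat x$ is called *inner*, and the others are called *outer*.
6. Solve the relaxations of the children, append those that are feasible to LIST, and go to Step 2.

Step 5 can always be carried out. If no interval were long, Lemma 1 would give $E^p_B(\bar x)\le\frac14\cdot\frac2d\cdot2\eta\Gamma=\epsilon$, and the algorithm would have stopped. A long interval contains at least one of the two cutting points in its interior.

An inner child has one long interval fewer than its parent. The next lemma shows that an outer child also makes progress.

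LEMMA 2. *A rectangle whose path from the root contains $t$ outer children is never subdivided.*

*Proof.* Once a path reaches Step 5, its cube and the center $a$ stay fixed. Let $h(B)$ be the minimum of $\|x-a\|^2$ on $X(B)$. This number does not decrease along the path. Since $\hat x$ is the projection of $a$ onto a convex set,

$$\|x-a\|^2\ge h(B)+\|x-\hat x\|^2\qquad\text{for all }(x,z)\in X(B).$$

Every point of an outer child $B'$ satisfies $|Q^p_j(x-\hat x)|\ge\eta\|Q^p_j\|$, and $Q^p_j\ne0$ because its interval was long. Hence $\|x-\hat x\|\ge\eta$, and $h(B')\ge h(B)+\eta^2$.

After $t$ outer children, every remaining point has $\|x-a\|^2\ge t\eta^2=n/d^2$, so $x$ is a vertex of the cube. By Lemma 1, such a rectangle is either discarded or passes the test in Step 3. q.e.d.

LEMMA 3. *Suppose that $B$ and its descendants are subdivided only by Step 5, and that no descendant reached through $t$ outer children is subdivided. Then $B$ has at most $3^t\big(\binom{N+t}{t}-1\big)$ proper descendants.*

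*Proof.* Describe each descendant, and $B$ itself, by a word in the letters inner, lower outer and upper outer. The word of a subdivided rectangle has at most $t-1$ outer letters. It has at most $N-1$ inner letters, because a long interval remains. The number of such words is

$$\sum_{i=0}^{t-1}2^i\sum_{k=0}^{N-1}\binom{k+i}{i}=\sum_{i=0}^{t-1}2^i\binom{N+i}{i+1}\le2^{t-1}\left(\binom{N+t}{t}-1\right).$$

Each subdivision creates at most three children, and $3\cdot2^{t-1}\le3^t$. q.e.d.

We can now prove the convergence theorem.

THEOREM 1. *Let GQP be feasible.*

*(a) For all $d,t\ge1$, the algorithm returns an $\epsilon$-solution, with $\epsilon$ as in (3), after at most $d^n3^t\binom{N+t}{t}$ linear programs.*

*(b) For every integer $K\ge3$ there are $d$ and $t$, depending only on $n$, $P$ and $K$, for which at most $K$ linear programs are solved and $\epsilon\le120\,\Gamma R(K)$.*

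*(c) As $K\to\infty$, every limit point of the points returned in (b) is optimal for GQP.*

*Proof.* (a) A feasible point of GQP that lies in $X(B)$ is feasible in $LP_B$, with objective value at most $f_0$. Whenever Step 2 begins, the polytopes of LIST therefore cover the feasible set, and $\beta\le v^*$. At termination, Step 3 gives $f_0(\bar x,\bar z)\le\beta+\epsilon$ and $f_p(\bar x,\bar z)\le\epsilon$ for $p\ge1$.

The root and the rectangles created in Step 4 form a binary tree with at most $d^n$ leaves. By Lemmas 2 and 3, the total number of rectangles is at most

$$2d^n+d^n3^t\left(\binom{N+t}{t}-1\right)\le d^n3^t\binom{N+t}{t}.$$

(b) Put $\lambda=\ln(1+N/\kappa)$. We have $\kappa\ge1$ and $\lambda\ge\ln2$. Choose

$$t=\max\left\{1,\left\lfloor\frac{\kappa}{8\lambda}\right\rfloor\right\},\qquad d=\left\lfloor(Ke^{-\kappa})^{1/n}\right\rfloor\ge1 .$$

Then $t\ge\kappa/(16\lambda)$ and $d\ge K^{1/n}/(2e)$. So (3) gives $\epsilon\le16e^2\,\Gamma R(K)\le120\,\Gamma R(K)$.

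It remains to count the linear programs. If $t=1$, a natural interval on a cube of side $2/d$ has length $\frac2d\|Q^p_j\|_1\le2\eta\|Q^p_j\|$. Step 5 is then never reached, and the count is at most $2d^n\le K$.

If $t\ge2$, then $t\le\kappa/(8\lambda)$. We have $\binom{N+t}{t}\le(e(1+N/t))^t$, and the function $t\ln(3e(1+N/t))$ is increasing. Also $1+8\lambda N/\kappa\le8\lambda e^\lambda$. Therefore

$$\ln\left(3^t\binom{N+t}{t}\right)\le\frac{\kappa}{8\lambda}\,(\ln24+1+\ln\lambda+\lambda)\le\frac{\kappa}{8\lambda}\,(\ln24+2\lambda)\le\kappa .$$

By (a), the count is at most $d^ne^\kappa\le K$.

(c) Since $R(K)\to0$, continuity shows that a limit point is feasible and has $f_0\le v^*$. q.e.d.

REMARK. The budget need not be known in advance. If the algorithm is run with budgets $3,6,12,\dots$, then after $K\ge3$ linear programs in all, a run with budget at least $\max\{3,K/4\}$ has finished. This changes only the constant in (b).

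The first corollary treats a fixed accuracy in high dimension.

COROLLARY 1. *Suppose that $\sum_{i,j}(Q^p_{ij})^2\le n^2$ for every $p$, as is the case if all entries lie in $[-1,1]$. For $0<\delta\le1$, a $\delta n^2$-solution is found with at most $(3N+3)^{\lceil1/\delta^2\rceil}$ linear programs.*

*Proof.* The Cauchy–Schwarz inequality gives $\Gamma\le n^{3/2}$. Apply Theorem 1(a) with $d=1$ and $t=\lceil1/\delta^2\rceil$, and use $\binom{N+t}{t}\le(N+1)^t$. q.e.d.

Relaxing products one at a time can be weaker than relaxing the whole quadratic form by a factor of order $\sqrt n$ [8]. The second corollary shows that this factor does not enter our count.

COROLLARY 2. *Let the $Q^p$ be symmetric, and suppose that each $f_p(\cdot,z)$ varies by at most $V$ on $\Omega$. For $0<\delta\le1$, a $\delta V$-solution is found with at most $\big\lceil(170\sqrt{\ln(P+2)}/\delta)^{n/2}\big\rceil$ linear programs.*

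*Proof.* Khinchin's inequality [20] states that the mean of $|w^T\sigma|$ over all sign vectors $\sigma$ is at least $\|w\|/\sqrt2$. Hence, for each $p$, there are sign vectors $\sigma,\sigma'$ with $\sum_j\|Q^p_j\|\le\sqrt2\,\sigma'^TQ^p\sigma$.

The points $u=(\sigma+\sigma')/2$ and $u'=(\sigma-\sigma')/2$ lie in $\Omega$, and

$$\sigma'^TQ^p\sigma=\frac{f_p(u,z)+f_p(-u,z)}2-\frac{f_p(u',z)+f_p(-u',z)}2\le V.$$

Thus $\Gamma\le\sqrt2\,V$. The stated budget $K$ exceeds $e^n$, so $R(K)=K^{-2/n}\sqrt{\ln(P+2)}$. Theorem 1(b) gives the result. q.e.d.

When $x$ is a vector of proportions, entropy is a better measure of progress than distance.

THEOREM 2. *Let GQP be feasible, with $\Omega=[0,1]^n$ in place of $[-1,1]^n$. Suppose that $\sum_jx_j=1$ on $S$ and that all $|Q^p_{ij}|\le1$. Given $\epsilon>0$, omit Step 4, replace $\eta\|Q^p_j\|$ by $\epsilon/2$ throughout, and let $(\hat x,\hat z)$ minimize $g(x)=\sum_jx_j\ln x_j$ on $X(B)$. Then an $\epsilon$-solution is found with at most $(3N+3)^t$ linear programs, where $t=\lfloor8\epsilon^{-2}\ln n\rfloor+1$.*

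*Proof.* If no interval is long, (2) gives $E^p_B(x)\le\sum_jx_j(M^p_j-m^p_j)\le\epsilon$. So Step 5 is again well defined.

In the relative interior of the simplex, $w^T\nabla^2g(x)w=\sum_jw_j^2/x_j\ge\|w\|_1^2$ by the Cauchy–Schwarz inequality. By continuity, it follows on the whole simplex that

$$g((1-\theta)\hat x+\theta x)\le(1-\theta)g(\hat x)+\theta g(x)-\tfrac12\theta(1-\theta)\|x-\hat x\|_1^2,\qquad 0<\theta<1.$$

For $(x,z)\in X(B)$ the left side is at least $g(\hat x)$. Letting $\theta\downarrow0$ yields $g(x)\ge g(\hat x)+\frac12\|x-\hat x\|_1^2$.

In an outer child $\|x-\hat x\|_1\ge\epsilon/2$, so the minimum of $g$ rises by at least $\epsilon^2/8$. Since $-\ln n\le g\le0$, the polytope is empty after $t$ outer children. Lemma 3 gives the count, and the output is an $\epsilon$-solution as in Theorem 1. q.e.d.

## 4. Two Examples

Both examples have the form $\min\{x^TQx:x\in\Omega\}$. There are no quadratic constraints, so an $\epsilon$-solution has $\beta\ge v^*-\epsilon$.

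The first example shows that the position of the cuts matters. Let $Q$ be a symmetric Hadamard matrix of order $n=256$, so that its entries are $\pm1$ and $Q^2=nI$. Then $|x^TQx|\le n^{3/2}$ on $\Omega$. We ask for the accuracy $n^2/2$. With $d=1$ and $t=4$, Theorem 1 guarantees it within $81\binom{260}{4}<2\cdot10^{10}$ linear programs.

Suppose instead that only $x$ is subdivided, into $K$ rectangles. One of them has half-widths $h_i$ with $\prod h_i\ge1/K$. At its center, (2) equals $(\sum h_i)^2\ge n^2K^{-2/n}$. We therefore need $K^{-2/n}\le\frac12+2n^{-1/2}=\frac58$, which forces $K>10^{26}$.

Bisecting the $y$-intervals does not help. The first bisection of each interval is at $0$, and both children contain the origin. A rectangle that contains the origin and has $r$ bisected intervals has $v(B)\le-(n-r)n$. Every leaf containing the origin thus needs $r\ge n/2-\sqrt n=112$, and there are at least $2^{112}>10^{33}$ leaves.

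The second example shows that branching on $x$ can remain exponential with a much stronger relaxation. Let $n=3b$ and divide the variables into three groups of size $b$. Put $Q_{ij}=1$ if $i$ and $j$ are in different groups, and $Q_{ij}=0$ otherwise. In terms of the group means,

$$x^TQx=2b^2(u_1u_2+u_1u_3+u_2u_3),$$

so $v^*=-2b^2$. On each rectangle, replace $xx^T$ by a matrix $W$ with $W\succeq xx^T$ that satisfies all linearized products of pairs of bound constraints [3].

If $K\le(10/9)^b$ rectangles cover $\Omega$, one of them has $\prod h_i\ge0.9^b$. In each group the mean half-width is then at least $0.9$, so the group means of its center $a$ are at most $0.1$ in modulus. Take $x=a$ and $W_{ij}=a_ia_j+h_ih_jG_{ij}$, where $G_{ij}=1$ within a group and $G_{ij}=-\frac12$ between groups. This point is feasible in the relaxation, since $G\succeq0$ and $|G_{ij}|\le1$. Its value is at most

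$$0.06b^2-2.43b^2<v^*-n^2/25.$$

Thus more than $(10/9)^{n/3}$ semidefinite programs are needed for an accuracy that Corollary 1 attains with polynomially many linear programs.

## 5. Lower Bounds

A *rectangular tree* is obtained by repeatedly cutting the current polytope at some value of one coordinate of $x$, $y$ or $z$. The coordinates and values may be chosen in any way. A cut into three pieces counts as two successive cuts. At a leaf, the relaxation may use any intervals that contain the ranges of the $x_j$ and $y^p_j$ on the leaf's polytope. In particular, the intervals may be tightened to these ranges.

In the instances below, any point of $S$ with $x\in\Omega$ and $f_1\le\epsilon$ has $f_0\ge v^*-\epsilon$. An $\epsilon$-solution therefore has $\beta\ge v^*-2\epsilon$, and it suffices to exhibit a leaf with a poor lower bound.

THEOREM 3. *There is an absolute constant $c>0$ such that, for all integers $n\ge1$ and $K\ge3$, each of the following statements holds for some feasible instance with $P=1$, symmetric matrices and $\Gamma>0$.*

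*(a) If at most $K$ convex sets in $(x,z)$-space cover the feasible set, one of them contains a point with*

$$f_0\le v^*-\frac{\Gamma}{260}\sqrt{\frac n\kappa}\,K^{-2/n}.$$

*(b) If $K\ge n$, every rectangular tree with at most $K$ leaves has a leaf with $v(B)\le v^*-c\,\Gamma R(K)$.*

*(c) All matrix entries are $\pm1$, and every rectangular tree with at most $K$ leaves that cuts only $x$ and $z$ has a leaf with $v(B)\le v^*-e^{-2}n^2K^{-2/n}$.*

Part (a) uses a midpoint argument of the kind found in [15]. The weights in part (b) are in the spirit of the asymmetric games of [7]. We first show that a few cuts leave the relaxation of a Hadamard form weak.

LEMMA 4. *Let $H$ be a symmetric Hadamard matrix of order $b\ge16$, and let $\tau=\sqrt b/2$. Suppose that $Y$ is obtained from $[-1,1]^b$ by imposing at most $\tau$ bounds on coordinates of $x$ or of $y=Hx$, and that $0\in Y$. If the underestimator $\varphi$ of $x^THx$ is formed from intervals valid on $Y$, then $\varphi(0)\le-b^2/6$.*

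*Proof.* Let $F$ and $J$ index the coordinates of $x$ and $y$ on which bounds are imposed, so that $|F|+|J|\le\tau$. Let

$$U=\{x:\ x_i=0\ (i\in F),\ \ H_kx=0\ (k\in J)\}.$$

Since the origin satisfies the imposed bounds, $U\cap[-1,1]^b\subseteq Y$.

Fix $j\notin F\cup J$. The orthogonal projection of $H_j^T$ onto $U$ can be written as

$$w=H_j^T-\sum_{i\in F}\alpha_ie_i-\sum_{k\in J}\gamma_kH_k^T,$$

where the $e_i$ are coordinate vectors. Let $A=\max_i|\alpha_i|$, with $A=0$ if $F$ is empty. The equations $H_kw=0$ give $|\gamma_k|\le\tau A/b$, so $\sum|\gamma_k|\le A/4$. The equations $w_i=0$ give $A\le1+A/4$. Hence $\sum|\gamma_k|\le\frac13$, and

$$\tfrac23\le H_{ji}w_i\le\tfrac43\qquad\text{for all }i\notin F.$$

It follows that $\pm\frac34w\in Y$. The interval of $x_j$ therefore contains $\pm\frac12$, and that of $y_j$ contains $\pm(b-\tau)/2$. The $j$th term of $\varphi(0)$ is

$$\max\{-\ell_jm_j,\,-L_jM_j\}\le-(b-\tau)/4.$$

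There are at least $b-\tau$ such terms, and the others are nonpositive. Since $\tau\le b/8$, we get $\varphi(0)\le-(b-\tau)^2/4\le-b^2/6$. q.e.d.

*Proof of Theorem 3.* For a symmetric matrix $Q$, consider

$$(T_Q)\qquad\min\Big\{x^TQx-z:\ \ z-x^TQx\le0,\ \ x\in\Omega,\ \ |z|\le\sum_{i,j}|Q_{ij}|\Big\}.$$

Here $v^*=0$, and $(x,x^TQx)$ is optimal for every $x\in\Omega$.

(a) Put $s=\lceil\kappa\rceil$ and $b=\lfloor n/s\rfloor\ge n/(4\kappa)$. In $T_Q$, let $Q$ have $s$ diagonal blocks of order $b$ filled with ones, and zeros elsewhere. Then $\Gamma=sb^{3/2}$. To each $w\in[-1,1]^s$ associate the optimal point whose $x$ equals $w_r$ on block $r$ and is zero outside the blocks. The convex sets then induce a cover of $[-1,1]^s$ by at most $K$ sets.

A ball of radius $D$ in $\mathbb R^s$ has volume less than $(2\pi e/s)^{s/2}D^s$. For $D^2=2sK^{-2/s}/(\pi e)$, this bound equals $2^s/K$. So one of the sets contains points $w,w'$ with $\|w-w'\|\ge D$. The corresponding convex set contains the midpoint of the two optimal points, where

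$$f_0=-\frac{b^2}{4}\|w-w'\|^2\le-\frac{\Gamma\sqrt b}{2\pi e}\,K^{-2/s}.$$

Either $s=n$ or $s\ge\ln K$, so $K^{-2/s}\ge e^{-2}K^{-2/n}$. Since $4\pi e^3<260$, the claim follows.

(b) Put $u=n/\kappa$, and let $u_0>1$ be an absolute constant to be fixed below. The feasible sets of the leaf relaxations are convex and cover the feasible set of GQP, and the relaxed objectives underestimate $f_0$. If $u\le u_0$, the logarithm in (1) is bounded, so the claim follows from (a).

Let $u>u_0$. Then $\kappa=\ln K\ge\max\{1,\ln n\}$, and so $u\ln u\le n$. Let $b$ be the largest power of $4$ not exceeding $(u\ln u)/32$. We fix $u_0$ so large that $b\ge\max\{4096,\sqrt u\}$ for all $u>u_0$. With $s=\lfloor n/b\rfloor$ we have $s\ge n/(2b)\ge16\kappa/\ln u$, and hence

$$K\le b^{s/8}. \tag{4}$$

Let $Q$ have $s$ diagonal blocks equal to Sylvester's symmetric Hadamard matrix of order $b$, and zeros elsewhere. Minimize $x^TQx$ on $\Omega$, with the vacuous constraint $f_1\equiv0$. Then $\Gamma=sb^{3/2}$ and $v^*\ge-sb^{3/2}$.

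A cut involves at most one block. So the polytope of every node is a product $Y_1\times\dots\times Y_s\times Y'$, where $Y'$ holds the unused variables. Let $\nu(Y_r)$ be the least number of bounds on coordinates of $x$ and $y$ that define $Y_r$ within $[-1,1]^b$. With $\tau=\sqrt b/2$, put

$$\omega(Y_r)=\begin{cases}\max\{1,\ \tau-\nu(Y_r)\}&\text{if }0\in Y_r,\\ 1&\text{otherwise.}\end{cases}$$

Give a nonempty node the weight $\prod_r\omega(Y_r)$, and give an empty node the weight $0$.

We claim that the weight of a node is at most the sum of the weights of its two children. If one child is empty, the other has the same polytope as the parent. If the cut involves no block, a nonempty child has the weight of the parent. Otherwise a single factor $Y_r$ is cut into two nonempty pieces, each with $\omega\ge1$. This suffices when $0\notin Y_r$. When $0\in Y_r$, a piece containing the origin has $\omega\ge\omega(Y_r)-1$, and the other piece supplies the missing unit. This proves the claim.

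The root has weight $\tau^s$. By (4) and $\tau>b^{1/4}$, some leaf has weight at least $\tau^s/K>\tau^{s/2}$. This leaf is nonempty. Since $\omega\le\tau$, more than $s/2$ of its blocks have $\omega>1$, and Lemma 4 applies to each of them.

Choose the origin in these blocks and any point in the other factors. Each of the other blocks contributes at most $b^{3/2}$ to the relaxed objective. Hence

$$v^*-v(B)\ge-sb^{3/2}+\frac s2\cdot\frac{b^2}6-\frac s2\,b^{3/2}\ge\frac{sb^2}{20}=\frac{\Gamma\sqrt b}{20},$$

where we used $\sqrt b\ge64$. Since $b\ge(u\ln u)/128$ and $R(K)\le\sqrt{u\ln(1+2u)}$, part (b) follows.

(c) Take $T_Q$ with any symmetric matrix $Q$ of signs. For a leaf whose $x$-range is $[\ell,L]$, let

$$D(x)=\sum_i\min\{x_i-\ell_i,\ L_i-x_i\},\qquad x\in[\ell,L],$$

and put $D_0=(n/e)K^{-1/n}$. The part of $[\ell,L]$ where $D(x)<D_0$ has volume at most $2^nD_0^n/n!<2^n/K$. So some $x\in\Omega$ has $D(x)\ge D_0$ for every leaf whose $x$-range contains it.

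Take a leaf that contains the optimal point $(x,x^TQx)$. Its $y$-intervals contain the natural ones, so $y^0_j$ is at distance at least $D(x)$ from both of its bounds. By (2), $E^0_B(x)\ge D(x)^2\ge D_0^2$. Thus $v(B)\le-D_0^2$. q.e.d.

Adding vacuous constraints extends part (b) to every fixed $P\ge1$, with $c$ depending on $P$. The order in Theorem 1(b) is therefore optimal among rectangular trees for $K\ge n$.

Part (a) covers cells of any shape and any underestimator of the objective, provided that the feasible set is relaxed to a convex set in the original variables. In the worst case, such methods can gain on (1) at most a constant times the square root of the logarithm.

Part (c) shows that the column for branching on $x$ in Table I is sharp. If $Q$ is a Hadamard matrix, Corollary 2 applies to $T_Q$ with $V=2n^{3/2}$. Branching on the original variables then needs at least $(\sqrt n/(30\delta))^{n/2}$ nodes, whereas the base of the power in Corollary 2 does not depend on $n$.

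## 6. Concluding Remarks

With a change in the branching step, the convergence theorem of [2] becomes an explicit estimate in every dimension. On problems with bounded entries, a polynomial number of linear programs suffices for any fixed accuracy $\delta n^2$. The gain comes from the auxiliary variables $y=Qx$, provided that their intervals are cut on both sides of a suitably chosen point.

The degree of the polynomial grows as $\delta^{-2}$, and we have not tested the rule computationally. As in [2], the returned point may violate the quadratic constraints by $\epsilon$. Theorem 3 does not cover relaxations in which the objective and the constraints share product variables. We also leave open the best dependence on $P$, and whether the logarithm in (1) remains necessary when cuts along arbitrary hyperplanes are allowed.
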